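# Sharp guarantees for synthetic estimation of a scalar effect from many biased candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic estimator of the complier average causal effect combines an unbiased estimator with $k$ candidates of unknown bias. We determine what such a combination can guarantee in the normal limit model with known covariance. We construct an estimator whose mean squared error is below that of the unbiased estimator whenever that of any candidate is, for all biases and correlations. For candidates with a common variance and a common covariance with the unbiased estimator, we find the largest share of the best candidate's gain that can be kept under every such covariance matrix. This share is identified exactly for each $k$ and is asymptotic to $9/(4k^2)$. For many candidates whose scales are individually negligible, one explicit integral gives the sharp constant for every monotone tradeoff between gain and bias that is positive near zero bias, whatever the correlations.

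We then take the worst case over candidates no more variable than the unbiased estimator. A fixed gain by the oracle convex combination guarantees nothing. The guarantee has order $1/\log k$ if the biases share a sign, and order $k^{-2}$ if the oracle does not rely on their cancelling. A fixed gain by the best linear combination of the unbiased candidates guarantees only $4^{-k+O(\log k)}$.

## 1 Introduction

In a study with noncompliance, the complier average causal effect (CACE) can be estimated in many ways. The instrumental variable (IV) estimator rests on assumptions that are often credible, but it is imprecise (Angrist et al., 1996). Per-protocol, as-treated and principal-score estimators are more precise, but their biases are unknown (Little et al., 2009; Ding and Lu, 2017). Agniel et al. (2019) proposed using all of them, through the convex combination with the smallest estimated mean squared error (MSE). In their simulations this synthetic estimator improved on IV and was little harmed by badly biased candidates.

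Whether any estimator can guarantee such behavior is a separate question. An unbiased normal estimator of a scalar is admissible (Blyth, 1951), so it cannot be beaten at every bias vector. It is natural to ask instead for an estimator that beats it whenever some candidate does, no matter how wrong the others are.

With one candidate, the tradeoff between efficiency and robustness is well understood (Hodges and Lehmann, 1952; Efron and Morris, 1971; Bickel, 1983). Armstrong et al. (2025) compute optimally adaptive estimators, and note that computation confines their approach to low dimensions. For independent sources, Chakraborty and Maity (2026) show that the ratio to the oracle risk can be arbitrarily large once there are two sources. Oracle inequalities for aggregation (Leung and Barron, 2006; Dalalyan and Salmon, 2012) add a multiple of $\log k$ times the noise variance, which for a scalar exceeds the whole possible gain. Minimax multiple shrinkage (George, 1986) requires at least three dimensions.

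The closest mathematical results concern Fisher information. Barletta and Dytso (2026) bound the information of a $k$-component normal location mixture from below by a multiple of $(\log k)/k^2$. In our terms this is the case of noise-free candidates, one of which is exactly correct. Merhav (2026), studying list estimation, shows that the product of Fisher information and $k$-point quantization error is at least $k^{-2}$. The infimum of that product turns out to be the exact constant in our oracle inequality.

In this paper we answer the question for noisy, biased and arbitrarily correlated candidates. We do not estimate the biases. We first prescribe the unbiased risk estimate that the synthetic estimator should have, and then solve a differential equation to find the estimator. The link between normal estimation and such equations goes back to Brown (1971), Stein (1981) and Bickel (1981).

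Section 2 sets out the model. Section 3 presents the estimator, its oracle inequality and the best constant for each $k$. Section 4 characterizes the attainable tradeoffs when there are many candidates. Section 5 replaces the best candidate by the best combination of candidates, and Section 6 concludes.

## 2 Framework

### 2.1 Candidate estimators

Let $\theta$ be the CACE, or any other scalar. Let $\hat\theta_0$ be an estimator presumed unbiased, and let $\hat\theta_1,\dots,\hat\theta_k$ be the candidates. We use the large-sample model of Agniel et al. (2019), in units of the standard error of $\hat\theta_0$.

**Assumption 1 (Normal model).** The vector $(\hat\theta_0,\dots,\hat\theta_k)$ is normal with mean $(\theta,\theta+d_1,\dots,\theta+d_k)$ and a known, possibly singular, covariance matrix $\Sigma$ with $\operatorname{var}(\hat\theta_0)=1$. The parameter $(\theta,\mathbf d)\in\mathbb R^{k+1}$ is unrestricted.

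The *gain* of an estimator is its reduction in MSE,
$$\mathcal G(\tilde\theta)=1-E(\tilde\theta-\theta)^2.$$
Put $\Delta_j=\hat\theta_j-\hat\theta_0$, $P_j=-\operatorname{cov}(\hat\theta_0,\Delta_j)$ and $T_j=\operatorname{var}(\Delta_j)$. Then
$$\mathcal G(\hat\theta_j)=2P_j-T_j-d_j^2. \tag{1}$$
A candidate with $P_j\le0$ never has positive gain, so we discard it.

**Assumption 2 (Relevance).** $P_j>0$ for all $j$.

Both assumptions hold throughout. Define the *scale* $\sigma_j=T_j^{1/2}/P_j$ and the *standardized bias* $\mu_j=d_j/T_j^{1/2}$. We call a candidate *efficient* if it is uncorrelated with $\Delta_j$, that is, if $P_j=T_j$. This is the setting of the usual Hausman test.

It is convenient to write
$$X=\hat\theta_0,\qquad Y_j=X+\Delta_j/P_j,\qquad\text{so that}\qquad \hat\theta_j=X+P_j(Y_j-X). \tag{2}$$
The vector $\mathbf Y$ is independent of $X$, with $EY_j=\theta+\sigma_j\mu_j$ and $\operatorname{var}(X-Y_j)=\sigma_j^2$. Conversely, any normal $\mathbf Y$ independent of $X$ and any $P_j>0$ define candidates through (2).

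### 2.2 Two standard tools

**Stein's identity.** Let $g(x,\mathbf y)$ be locally absolutely continuous in $x$, with derivative $g'$. If $E(g^2+|g'|)<\infty$, then (Stein, 1981)
$$\mathcal G\{X+g(X,\mathbf Y)\}=-E(2g'+g^2). \tag{3}$$

**The van Trees inequality.** By a *test function* we mean a compactly supported Lipschitz function. Let $\theta$ have prior density $f=\psi^2$ for a test function $\psi$, with Fisher information $I(f)=4\int\psi'^2$. Choose the biases, possibly at random, so that the law of $\mathbf Y$ given $\theta$ is a smooth family with Fisher information $J(\theta)$. The average MSE of any estimator is at least $\{1+I(f)+\int Jf\}^{-1}$ (Gill and Levit, 1995). Therefore
$$\text{average gain}\le I(f)+\int Jf. \tag{4}$$
In all but one application we hold $E\mathbf Y$ fixed, so that $J=0$. The density $H^{-1}\cos^2\{\pi\theta/(2H)\}$ on $[-H,H]$ has information $\pi^2/H^2$.

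## 3 Synthetic estimation

### 3.1 The estimator

Minimizing the estimated MSE over convex weights, with $d_j$ estimated by $\Delta_j$, can lose the whole gain. Take three noise-free candidates equal to $\theta$, $\theta-H$ and $\theta+H$. Whenever $|\hat\theta_0-\theta|\le H$, the estimated MSE is zero exactly at the combinations of these three that reproduce $\hat\theta_0$. The gain therefore vanishes as $H\to\infty$, although one candidate is perfect.

We instead read (3) in reverse. Call a piecewise continuous, locally bounded function $V$ *feasible* if
$$\int(4\psi'^2+V\psi^2)\ge0\quad\text{for every test function }\psi. \tag{5}$$
The next lemma is a version of the classical disconjugacy theorem (Hartman, 1964, Chapter XI), with the growth bound that we need.

**Lemma 1.** *Let $V$ be feasible, and let $\psi_a$ solve $4\psi_a''=V\psi_a$ with $\psi_a(a)=0$ and $\psi_a'(a)=1$. The limits $g_\pm=\lim_{a\to\pm\infty}2\psi_a'/\psi_a$ exist and satisfy $2g_\pm'+g_\pm^2=V$ almost everywhere. For all $x$ and all $t>0$,*
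$$|g_\pm(x)|\le\frac2t+\sup_{|u-x|\le t}V_+(u)^{1/2}, \tag{6}$$
*where $V_+=\max(V,0)$. In particular, $g_V=(g_++g_-)/2$ satisfies $2g_V'+g_V^2\le V$.*

*Proof.* Suppose $\psi_a(b)=0$ for some $b\ne a$. Restrict $\psi_a$ to the interval between $a$ and $b$ and extend it by zero. Integration by parts shows that this is a null vector of the nonnegative form (5). Its pairing with every test function $\varphi$ must then vanish. But that pairing is $\pm4[\psi_a'\varphi]_a^b$, which is nonzero when $\varphi(a)=1$ and $\varphi(b)=0$. So $\psi_a$ has no second zero, and $2\psi_a'/\psi_a$ solves $2g'+g^2=V$ away from $a$.

Let $g$ be any solution on $[x-t,x+t]$, and let $s$ be the supremum in (6). If $g(x)>s$, then $g>s$ on $[x-t,x]$, and there $\{1/(g-s)\}'\ge1/2$. Hence $g(x)\le s+2/t$. Reflection gives the lower bound.

Solutions cannot cross, and $2\psi_a'/\psi_a$ tends to $+\infty$ at the left end of $(a,\infty)$. So $2\psi_a'(x)/\psi_a(x)$ decreases as $a\to-\infty$. By the bound just proved it converges, and by dominated convergence the limit solves the integrated equation. The case $a\to+\infty$ is symmetric. The last claim follows from convexity of the square. ∎

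To allow a cap on the worst-case MSE, fix $M\in(0,\infty]$ and let $[u]_M$ be $u$ truncated to $[-M,M]$. The limited translation version of candidate $j$ (Efron and Morris, 1971) is
$$\hat\theta_j^M=\hat\theta_0+P_j^{1/2}\big[P_j^{-1/2}\Delta_j\big]_M,$$
so $\hat\theta_j^\infty=\hat\theta_j$. Put $r_j(x)=P_j^{1/2}|x-Y_j|$, and define the nondecreasing function
$$Q_M(r)=\begin{cases}r^2-2,&0\le r<M,\\ M^2,&r\ge M.\end{cases}$$
By (3), $\mathcal G(\hat\theta_j^M)=-P_j\,EQ_M\{r_j(X)\}$. Our estimator is
$$\hat\theta_s=X+g_V(X),\qquad V(x)=\lambda^2\min_jQ_M\{r_j(x)\},\qquad \lambda=\Big(\sum_jP_j^{-1/2}\Big)^{-1}. \tag{7}$$

### 3.2 The oracle inequality

**Theorem 1.** *For every $k$, $\Sigma$ and $M$, the function $V$ in (7) is feasible, and for all $(\theta,\mathbf d)$,*
$$\mathcal G(\hat\theta_s)\ge\max_j\frac{\lambda^2}{P_j}\,\mathcal G(\hat\theta_j^M). \tag{8}$$
*With $M=\infty$, $\hat\theta_s$ therefore has smaller MSE than $\hat\theta_0$ whenever some candidate does. With $M<\infty$, we also have $|\hat\theta_s-\hat\theta_0|\le\lambda M$ and $\mathcal G(\hat\theta_s)\ge-\lambda^2M^2$. These conclusions remain true for candidates of the form (2) with any square-integrable $\mathbf Y$ independent of $X$.*

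*Proof.* Let $r=\min_jr_j$. The set $\{r<u\}$ is a union of intervals of total length at most $2u/\lambda$. Let $\psi_*$ be the symmetric decreasing rearrangement of $|\psi|$. Then $\int\psi_*^2=\int\psi^2$ and
$$\int_{r<u}\psi^2\le\int_{\lambda|x|<u}\psi_*^2\qquad\text{for all }u.$$
Since $Q_M$ is nondecreasing, it follows that $\int V\psi^2\ge\int V_*\psi_*^2$, where $V_*(x)=\lambda^2Q_M(\lambda|x|)$. The Pólya–Szegő inequality gives $\int\psi'^2\ge\int\psi_*'^2$ (Lieb and Loss, 2001). Finally, $V_*=2h'+h^2$ for $h(x)=-\lambda[\lambda x]_M$. Hence
$$\int(4\psi'^2+V\psi^2)\ge\int(4\psi_*'^2+V_*\psi_*^2)=\int(2\psi_*'-h\psi_*)^2\ge0,$$
so $V$ is feasible.

The solutions $\psi_a$ and their derivatives depend continuously on $\mathbf Y$, so $g_V$ is measurable. By (6), $g_\pm^2$ and $|g_\pm'|$ are bounded by a multiple of $1+(x-Y_1)^2$. Thus (3) applies, and for each $j$,
$$\mathcal G(\hat\theta_s)\ge-EV(X)\ge-\lambda^2EQ_M\{r_j(X)\}=\frac{\lambda^2}{P_j}\mathcal G(\hat\theta_j^M).$$
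The bounds for finite $M$ follow from $V\le\lambda^2M^2$ and from (6) with $t\to\infty$. Normality of $\mathbf Y$ was not used. ∎

The estimator does not use the correlations among the candidates. If the $P_j$ are equal, the factor in (8) is $k^{-2}$.

For finite $M$, the function $V$ is constant outside a bounded interval. To the left of that interval $g_-=\lambda M$, and to the right $g_+=-\lambda M$. So $\hat\theta_s$ is computed from two linear initial value problems. It is translation equivariant and continuous in $(X,\mathbf Y,P_1,\dots,P_k)$. Suppose now that $k$ is fixed, the estimators have a joint root-$n$ normal limit with finite biases, and the covariance is estimated consistently. By the continuous mapping theorem, the plug-in version with finite $M$ satisfies (8) for the second moments of the limit laws. This is the measure of efficiency used by Agniel et al. (2019).

### 3.3 The best constant

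Define
$$C_k=\inf I(f)\,D(f,\mathbf y),\qquad D(f,\mathbf y)=\int\min_j(x-y_j)^2f(x)\,dx,$$
where the infimum is over $\mathbf y\in\mathbb R^k$ and densities $f$ that are squares of test functions. This constant also appears in Merhav (2026).

**Theorem 2.** *Suppose $P_j=P$ and $T_j=T<2P$ for all $j$. Let $c(\Sigma)$ be the supremum of the $c\ge0$ for which some estimator satisfies*
$$\mathcal G(\tilde\theta)\ge c\max_j\mathcal G(\hat\theta_j)\quad\text{for all }(\theta,\mathbf d). \tag{9}$$
*Then $c=C_k$ is attainable, and*
$$C_k\le c(\Sigma)\le C_k\Big(\frac{2P}{2P-T}\Big)^2. \tag{10}$$
*The infimum of $c(\Sigma)$ over all such $\Sigma$ is exactly $C_k$. For $k\ge2$, we have $1\le k^2C_k\le\pi^2/3$.*

*Proof.* Let $V(x)=C_k\{P^2\min_j(x-Y_j)^2-2P\}$. This is feasible because
$$I+C_kP^2D\ge2P(C_kID)^{1/2}\ge2PC_k.$$
As in Theorem 1, $X+g_V(X)$ satisfies (9) with $c=C_k$.

Conversely, suppose (9) holds with $c>0$. Hold $E\mathbf Y=\mathbf y$ fixed and draw $\theta$ from $f$. Then $d_j=P(y_j-\theta)$, so (1) and (4) give
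$$I(f)+cP^2D(f,\mathbf y)\ge c(2P-T).$$
Dilating $f$ and $\mathbf y$ by $t$ multiplies $I$ by $t^{-2}$ and $D$ by $t^2$. Minimizing over $t$ gives $2P(cID)^{1/2}\ge c(2P-T)$, which proves (10).

If the $Y_j$ are independent with unit variance, then $T=2P^2$. Letting $P\to0$ shows that the infimum is $C_k$. Theorem 1 then gives $C_k\ge k^{-2}$.

For the upper bound, take $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and let the $y_j$ be the midpoints of $k$ equal cells. The density $f$, summed over corresponding points of the cells, equals $k/2$. So $D=1/(3k^2)$, while $I=\pi^2$. ∎

For $k=2$, dilation shows that $2C_2^{1/2}$ is the infimum over $a\ge0$ of the lowest eigenvalue of $-4\,d^2/dx^2+(|x|-a)^2$. The ground state is even, so this is a harmonic oscillator on a half-line with a Neumann condition. Hence $C_2=\Theta_0^2\approx0.348$, where $\Theta_0\approx0.590$ is the de Gennes constant (Fournais and Helffer, 2010). With two such candidates, about 35% of the better one's gain can always be kept.

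## 4 Asymptotic behavior with many candidates

### 4.1 The attainable tradeoffs

Inequality (9) asks for a gain that falls quadratically with the bias. An analyst may prefer another shape, such as a fixed gain up to some tolerance and a bounded loss beyond it.

A *profile* is an even function $\beta:\mathbb R\to[-\infty,\infty)$ that is nonincreasing on $[0,\infty)$ and positive on a neighborhood of zero. Let $c(\beta,\Sigma)$ be the supremum of the $c>0$ for which some estimator satisfies
$$\mathcal G(\tilde\theta)\ge c\max_j\beta(\mu_j)\quad\text{for all }(\theta,\mathbf d), \tag{11}$$
with $c(\beta,\Sigma)=0$ if there is none. With the convention $1/\infty=0$, put
$$F(z)=\int_{\mathbb R}\{\beta(\mu)+z\}_+\,d\mu,\qquad \Lambda(\beta)=\int_{\mathbb R}\frac{2\,dh}{F(h^2)}.$$
Finally, let $S=\sum_j\sigma_j$, $w_j=\sigma_j/S$ and $\omega=\max_jw_j$. For candidates of equal scale, $\omega=1/k$.

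**Theorem 3.** *For every profile $\beta$,*
$$S^2\,c(\beta,\Sigma)\longrightarrow\Lambda(\beta)^2\qquad\text{as }\omega\to0,$$
*uniformly over $k$ and $\Sigma$.*

*Proof.* We have $\Lambda(c\beta)=c^{-1/2}\Lambda(\beta)$. If (11) is attainable for one $c$, it is attainable for every smaller positive $c$, by averaging the estimator with $\hat\theta_0$. It therefore suffices to show that, for small $\omega$, the value $c=S^{-2}$ is attainable if $\Lambda>1$ and unattainable if $\Lambda<1$. All constants below depend only on $\beta$.

*Step 1: a differential equation.* Suppose $\Lambda>1$, and let $z_\infty=-\inf\beta$. The function $F$ is finite and continuous below $z_\infty$ and infinite above it. So there are $h_0,\eta>0$ with $h_0^2+2\eta<z_\infty$ and
$$\int_{-h_0}^{h_0}\frac{2\,dh}{F(h^2+2\eta)+2\eta}>1.$$
Consequently the solution of
$$-2h'(t)=F\{h(t)^2+2\eta\}+2\eta,\qquad h(0)=0,$$
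stays in $(-h_0,h_0)$ for $|t|\le1/2$.

*Step 2: a kernel that undoes the noise.* Write $\bar\kappa(\mu)=E\kappa(\mu+Z)$ for standard normal $Z$. We claim that for $0\le z<z_\infty$ there is a function $\kappa_z$, a finite sum of polynomials times normal densities, with
$$\bar\kappa_z\ge(\beta+z)_+,\qquad\int\kappa_z\le F(z)+\eta.$$

Majorize $(\beta+z)_+$ by a continuous, compactly supported $b$ with $\int b\le F(z)+\eta/2$. Polynomial multiples of $e^{-\mu^2/8}$ are dense in $C_0(\mathbb R)$. So for any $\epsilon>0$ there is a polynomial $q$ with $|qe^{-\mu^2/8}-be^{\mu^2/8}|\le\epsilon$, and hence
$$b\le qe^{-\mu^2/4}+\epsilon e^{-\mu^2/8}\le b+2\epsilon e^{-\mu^2/8}.$$
The middle expression is a linear combination of the $N(0,2)$ density, its derivatives, and the $N(0,4)$ density. Let $\kappa_z$ be the same combination with variances 1 and 3. Taking $\epsilon$ small proves the claim.

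Cover $[-1/2,1/2]$ by finitely many relatively open intervals, on each of which $h^2$ varies by less than $\eta$. On each, use $\kappa_z$ with $z=\eta+\sup h^2$. Joining these by a smooth partition of unity gives a kernel $\kappa(t,u)$ with
$$\bar\kappa(t,\mu)\ge\{\beta(\mu)+h(t)^2+\eta\}_+,\qquad 0\le m(t):=\int\kappa(t,u)\,du\le-2h'(t)-\eta. \tag{12}$$

Let $p$ be the standard logistic density, which satisfies $|p'|\le p$. Set
$$\Psi(u)=\int_0^up,\qquad \zeta(t,u)=\int_{-\infty}^u\{\kappa(t,v)-m(t)p(v)\}\,dv.$$
The last integrand has total integral zero. Therefore $\kappa$, $\zeta$ and their $t$-derivatives $\kappa_t$, $\zeta_t$ are all bounded in absolute value by $Cp(u)$.

*Step 3: the estimator.* Let $U_j=(X-Y_j)/\sigma_j=-\mu_j+Z_j$. The $Z_j$ are standard normal and arbitrarily correlated. Define
$$\Phi=\sum_jw_j\Psi(U_j),\qquad N=\sum_jw_jp(U_j),\qquad \chi=\chi_*\Big(\frac{\log(1/N)}{L}\Big),$$
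where $L=\log(1/\omega)$ and $\chi_*$ is a fixed smooth function increasing from 0 at $1/4$ to 1 at $1/2$. Thus $\chi=1$ when $N\le\omega^{1/2}$, and $\chi=0$ when $N\ge\omega^{1/4}$. The estimator is $X+g$, where
$$g=\frac1S\Big\{h(\Phi)-\frac\chi2\sum_jw_j\zeta(\Phi,U_j)\Big\}.$$
In particular, $Sg=h(\Phi)+O(\omega^{1/4})$.

Primes on $g,\Phi,N,\chi$ denote derivatives in $X$. We have $S\Phi'=\sum_jp(U_j)$ and $S|N'|\le\sum_jp(U_j)$. Differentiation gives
$$\begin{aligned}-2S^2g'={}&\{-2h'(\Phi)-\chi m(\Phi)\}\sum_jp(U_j)+\chi\sum_j\kappa(\Phi,U_j)\\&+S\chi'\sum_jw_j\zeta(\Phi,U_j)+\chi S\Phi'\sum_jw_j\zeta_t(\Phi,U_j).\end{aligned}$$
Both sums in the second line are $O(N)$, and $|\chi'|\le C|N'|/(LN)$. So that line is at most $C(L^{-1}+\omega^{1/4})\sum_jp(U_j)$ in absolute value. By (12), for small $\omega$,
$$-2S^2g'\ge\frac\eta2\sum_jp(U_j)+\chi\sum_j\kappa(\Phi,U_j). \tag{13}$$

*Step 4: its gain.* Let a superscript $\circ$ denote the value at $Z_1=\dots=Z_k=0$. Put
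$$R=\sum_j\frac{w_jp(\mu_j)}{N^\circ}\big(e^{|Z_j|}-1\big).$$
The weights sum to one, so $ER^2\le C$ whatever the correlations. Since $|\log p(u+z)-\log p(u)|\le|z|$, we have
$$|\Phi-\Phi^\circ|\le N^\circ R,\qquad|\log N-\log N^\circ|\le R.$$
The second bound uses $\log x\le x-1$ in one direction and Jensen's inequality in the other. It follows that
$$\begin{aligned}|\chi\kappa(\Phi,U_j)-\chi^\circ\kappa(\Phi^\circ,U_j)|&\le Cp(U_j)\{|\chi-\chi^\circ|+\chi^\circ|\Phi-\Phi^\circ|\}\\&\le Cp(\mu_j)e^{|Z_j|}R\,(L^{-1}+\omega^{1/4}).\end{aligned}$$
This has expectation $o(1)p(\mu_j)$, whereas $Ep(U_j)\ge p(\mu_j)Ee^{-|Z_j|}$. Taking expectations in (13) therefore gives, for some $c_0>0$,
$$-2S^2Eg'\ge c_0\sum_jp(\mu_j)+\chi^\circ\sum_j\bar\kappa(\Phi^\circ,-\mu_j).$$
All terms on the right are nonnegative.

If $N^\circ>\omega^{1/2}$, then $\sum_jp(\mu_j)\ge N^\circ/\omega>\omega^{-1/2}$. Since $S^2g^2\le C$, (3) gives $S^2\mathcal G\ge\beta(0)$ for small $\omega$.

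If $N^\circ\le\omega^{1/2}$, then $\chi^\circ=1$ and $S^2Eg^2=h(\Phi^\circ)^2+o(1)$. Now (3) and (12) give $S^2\mathcal G\ge\max_j\beta(\mu_j)+\eta-o(1)$. This proves attainability.

*Step 5: a prior for the converse.* Suppose $\Lambda<1$. For small $\eta>0$ and for $b_1>0$ with $\beta(b_1)>-\infty$, put
$$F_1(z)=\int_{-b_1}^{b_1}\{\beta(\mu)-\eta+z\}_+\,d\mu.$$
Then $F_1(h^2)$ is at least a positive multiple of $1+h^2$. Also, $F_1$ increases to $F$ as $\eta\downarrow0$ and $b_1$ increases to its supremum. So we can fix $\eta$ and $b_1$ with $\Lambda_1:=\int2\,dh/F_1(h^2)<1$.

Let $b(h)$ be the half-length of the interval $\{|\mu|\le b_1:\beta(\mu)-\eta+h^2>0\}$. It lies in $[b_0,b_1]$ for some $b_0>0$. With $A(b)=b^{-1}\int_0^b\beta$,
$$F_1(h^2)=2b(h)\{A(b(h))-\eta+h^2\}.$$
The map
$$x(h)=-\int_0^h\frac{4b(v)}{F_1(v^2)}\,dv$$
is a decreasing, locally bi-Lipschitz bijection of $\mathbb R$ onto a bounded interval $(-H,H)$. Write $h(x)$ for its inverse and $B(x)=b(h(x))$. Then
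$$2h'+h^2=\eta-A(B),\qquad\int_{-H}^H\frac{dx}{2B(x)}=\Lambda_1<1.$$

The function $\psi(x)=\exp(\frac12\int_0^xh)$ solves $4\psi''=\{\eta-A(B)\}\psi$. The coefficient is bounded, so $\psi$ and $\psi'$ extend continuously to $[-H,H]$. Since $2\psi'/\psi=h$ is unbounded at both ends, $\psi(\pm H)=0$. Let $f$ be the density proportional to $\psi^2$ on $[-H,H]$. Integration by parts gives $\int A(B)f=I(f)+\eta$. By approximation in $L^1$, we may replace $B$ by a step function with values in $[b_0,b_1]$ and keep
$$\int A(B)f>I(f),\qquad\int_{-H}^H\frac{dx}{2B}<1. \tag{14}$$

*Step 6: placing the candidates.* Starting at $-H$, lay down adjacent cells. The $j$th cell has left endpoint $x_j$ and length $2B(x_j)w_j$. The total weight used is a Riemann sum for $\int dx/(2B)$. So by (14), for small $\omega$, the cells cover $[-H,H]$ before the candidates run out.

Fix $EY_j$ at $S$ times the midpoint of cell $j$, and fix the unused means arbitrarily. Let $\theta=Sx$, with $x$ drawn from $f$. As $x$ crosses cell $j$, the standardized bias $\mu_j$ runs linearly over $[-B(x_j),B(x_j)]$. Since $f$ is uniformly continuous, the prior average of $\max_j\beta(\mu_j)$ is at least $\int A(B)f-o(1)$. By (4), the prior average of $S^2\mathcal G$ is at most $I(f)$. In view of (14), no estimator satisfies (11) with $c=S^{-2}$. ∎

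The converse holds even if the means $E\mathbf Y$ are revealed. So to first order, once the scales are given, nothing is lost through the noise in $\mathbf Y$ or through its correlations.

### 4.2 Three consequences

**Efficient candidates.** Here $\lambda=1/S$, and the right side of (8) with $M=\infty$ is $S^{-2}\max_j(1-\mu_j^2)$. For this profile $F(z)=\frac43(1+z)^{3/2}$ and $\Lambda=3$. For small $\omega$, the bound in Theorem 1 can therefore be multiplied by any constant below 9, and by none above 9, whatever the correlations.

**The limit of $C_k$.** In the setting of Theorem 2, the profile is $2P-T-T\mu^2$. Then $\Lambda=3T^{1/2}/(2P-T)$ and $S=kT^{1/2}/P$. For fixed $P$ and $T$, this gives
$$k^2c(\Sigma)\to\frac94\Big(\frac{2P}{2P-T}\Big)^2.$$
The upper bound in (10) now gives $\liminf k^2C_k\ge9/4$. The lower bound in (10), with $T=2P^2$ and $P\to0$, gives $\limsup k^2C_k\le9/4$. Hence $k^2C_k\to9/4$.

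**A fixed gain and a bounded loss.** Fix $B>0$ and $\epsilon\in(0,\infty]$. Require a gain of at least $c$ whenever some $|\mu_j|\le B$, and a loss of at most $\epsilon c$ otherwise. Then $F(z)=2B(1+z)$ for $0\le z<\epsilon$, and $F(z)=\infty$ for $z>\epsilon$. The largest possible $c$ is asymptotic to
$$\Big(\frac{2\arctan\sqrt\epsilon}{BS}\Big)^2.$$
For example, requiring that the worst loss not exceed the guaranteed gain leaves one quarter of the unconstrained value $\pi^2/(BS)^2$.

## 5 Comparison with combinations of candidates

The estimator of Agniel et al. (2019) imitates an oracle that knows the biases and chooses the best convex weights. For $\mathbf b\in\mathbb R^k$, the estimator $\hat\theta_0+\sum_jb_j\Delta_j$ has gain
$$2\mathbf b'\mathbf P-\mathbf b'\mathbf T\mathbf b-(\mathbf b'\mathbf d)^2, \tag{15}$$
where $\mathbf P=(P_1,\dots,P_k)'$ and $\mathbf T$ is the covariance matrix of the $\Delta_j$. The weights are *convex* if $b_j\ge0$ and $\sum_jb_j\le1$.

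Fix $\gamma>0$ and consider four sets of bias vectors:

- $\mathcal D_1$: some convex $\mathbf b$ has gain at least $\gamma$.
- $\mathcal D_2$: the same holds, and the $d_j$ are all nonnegative or all nonpositive.
- $\mathcal D_3$: for some convex $\mathbf b$, (15) is at least $\gamma$ even with $\mathbf b'\mathbf d$ replaced by $\sum_jb_j|d_j|$.
- $\mathcal D_4$: some $\mathbf b\in\mathbb R^k$ supported on the unbiased candidates has gain at least $\gamma$.

A common sign is plausible for the CACE when one compliance effect drives all the biases. The gain that can always be guaranteed on $\mathcal D_i$ is
$$\Gamma_i=\inf_\Sigma\ \sup_{\tilde\theta}\ \inf_{\theta\in\mathbb R,\ \mathbf d\in\mathcal D_i}\mathcal G(\tilde\theta).$$
Here $\Sigma$ ranges over the matrices under which every candidate has variance at most 1 and $\mathcal D_i$ is nonempty.

**Theorem 4.** *There is an absolute constant $C$ such that, for $k\ge2$ and $0<\gamma\le1/2$,*
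$$\Gamma_1=0,\qquad\frac{\gamma}{288\log k}\le\Gamma_2\le\frac{C\gamma}{\log k},$$
$$\frac{\gamma}{9k^2}\le\Gamma_3\le\frac{4\pi^2\gamma}{k^2},\qquad \gamma4^{-k}\le\Gamma_4\le Ck^{18}4^{-k}.$$

The last bound needs two lemmas. The second uses a squaring argument in the style of Erdős and Rényi (1965).

**Lemma 2.** *For large $n$, there is a prior on at most $2^n$ equally spaced points under which the Bayes risk for estimating $\theta$ from $X\sim N(\theta,1)$ is at least $1-Cn^24^{-n}$.*

*Proof.* Let $R=2^n/(10n)$ and $v=R^2/(1+R^2)$. Put weights proportional to $e^{-\theta^2/(2R^2)}$ on $n^{-1/2}\mathbb Z$. By Poisson summation, the marginal density of $X$ is proportional to the $N(0,1+R^2)$ density times
$$1+2\sum_{l\ge1}e^{-2\pi^2vnl^2}\cos(2\pi lv\,n^{1/2}x).$$
The sum and its derivative are $O(2^{-n})$ uniformly in $x$. So the marginal has Fisher information $O(R^{-2})$. The Bayes risk is one minus this information (Brown, 1971).

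Now restrict the prior to the $2^n-1$ atoms with $|\theta|<5Rn^{1/2}$. The Bayes rule for the restricted prior has loss at most $4\theta^2$ at a discarded atom. Those atoms contribute $O(R^2ne^{-12n})=O(4^{-n})$ to its average risk under the full prior. So restriction lowers the Bayes risk by at most that amount. ∎

**Lemma 3.** *Let $q=\lceil2\log_2(n+1)\rceil$. There is a list of $n+4q$ integers whose sums over index sets of one fixed size include $2^n$ consecutive integers.*

*Proof.* Put $K=2^n$ and begin with $1,2,4,\dots,2^{n-1}$. The sums of $\lfloor n/2\rfloor$ of these are distinct, lie in $[0,K)$, and cover at least a fraction $1/(n+1)$ of the residues modulo $K$.

Suppose a set $A$ misses a fraction $u$ of the residues. On average over $t\in\{0,\dots,K-1\}$, the set $A\cup(A+t)$ misses a fraction $u^2$. Choose a $t$ that does at least this well, append the pair $(0,t)$ to the list, and use one member of the pair in each sum.

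After $q$ such steps the missed fraction is at most $e^{-(n+1)}<1/K$. So every residue is represented by a sum in $[0,(q+1)K)$. Append $q$ more pairs $(0,K)$, again using one member of each. Every integer in $[qK,(q+1)K)$ is then a sum. ∎

*Proof of Theorem 4.* Theorem 1 with $M=\infty$ and all $P_j=s^{-2}$ has the following consequence.

> (∗) Given $s>0$ and $m$ square-integrable functions $\tilde Y_i$ of $\mathbf Y$, there is an estimator with gain at least $(ms)^{-2}$ whenever $E(X-\tilde Y_i)^2\le s^2$ for some $i$.

*Lower bounds.* The estimator $\hat\theta_0$ shows that $\Gamma_1\ge0$.

Let $\mathbf d\in\mathcal D_3$, with weights $\mathbf b$, and put $a=\mathbf b'\mathbf P$. Then
$$a\ge\gamma/2,\qquad\sum_jb_j|d_j|\le(2a-\gamma)^{1/2}\le a\gamma^{-1/2}.$$
Variance at most 1 means $T_j\le2P_j$, so
$$\sum_jb_jP_j\sigma_j\le\sum_jb_j(2P_j)^{1/2}\le(2a)^{1/2}\le2a\gamma^{-1/2}.$$
Averaging with the weights $b_jP_j/a$, we find an index $j_*$ with
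$$\sigma_{j_*}+|d_{j_*}|/P_{j_*}\le s:=3\gamma^{-1/2}.$$
Thus $E(X-Y_{j_*})^2\le s^2$, and (∗) gives $\Gamma_3\ge\gamma/(9k^2)$.

On $\mathcal D_2\subset\mathcal D_3$, use only the smallest and the largest of the $Y_j$ with $\sigma_j\le s$. If the biases are nonnegative, then
$$X-Y_{j_*}\le X-Y_{\min}\le\max_{j:\,\sigma_j\le s}\{X-Y_j-E(X-Y_j)\}.$$
Any $k$ standard normal variables satisfy $E\max_jZ_j^2\le4\log(\sqrt2k)$, because $Ee^{Z_j^2/4}=\sqrt2$. Hence
$$E(X-Y_{\min})^2\le s^2\{1+4\log(\sqrt2k)\}\le8s^2\log k.$$
Nonpositive biases are handled by $Y_{\max}$. Now (∗) with $m=2$ gives the bound on $\Gamma_2$.

For $\mathcal D_4$, consider each index set that supports some $\mathbf b$ with $2a-\mathbf b'\mathbf T\mathbf b\ge\gamma$, where again $a=\mathbf b'\mathbf P$. Fix one such $\mathbf b$ and put $\tilde Y=\sum_jb_jP_jY_j/a$. If the candidates in the set are unbiased, then
$$E(X-\tilde Y)^2=\mathbf b'\mathbf T\mathbf b/a^2\le(2a-\gamma)/a^2\le1/\gamma.$$
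Apply (∗) with $m\le2^k$.

*Upper bound on $\Gamma_1$.* Take noise-free candidates with fixed values, two of which are $-H$ and $H$. For every $\theta\in[-H,H]$, some convex combination has gain 1. By (4), $\Gamma_1\le\pi^2/H^2$ for every $H$.

*Upper bound on $\Gamma_3$.* Take $P_j=T_j=2\gamma$. Candidate $j$ has gain at least $\gamma$ when $|EY_j-\theta|\le(4\gamma)^{-1/2}$. Fix the means so that these $k$ intervals are adjacent, and apply (4) with $H=k(4\gamma)^{-1/2}$.

*Upper bound on $\Gamma_2$.* Take $P_j=T_j=\gamma$ and independent $Y_j$. Their variance is $\tau^2=1/\gamma-1\ge1/(2\gamma)$. Give one uniformly chosen $Y_j$ the mean $\theta$, and give the others mean zero. The bias vector then lies in $\mathcal D_2$.

With $t=\theta/\tau$ and $Z_j=Y_j/\tau$, the likelihood ratio of $\mathbf Y$ against $\theta=0$ is
$$\ell=\frac1k\sum_je^{tZ_j-t^2/2}.$$
Let $\dot\ell$ be its derivative in $t$, and suppose $t^2\le\frac12\log k$. Under $\theta=0$,
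$$E\dot\ell^2=\frac{(1+t^2)e^{t^2}}k,\qquad \Pr(\ell<1/2)\le4k^{-1/2},\qquad|\dot\ell|\le\ell\max_j|Z_j-t|.$$
Split according to whether $\ell\ge1/2$. On the event $\ell<1/2$, use the Cauchy–Schwarz inequality and $E\max_j|Z_j-t|^4\le C\log^2k$. This gives
$$\tau^2J(\theta)=E(\dot\ell^2/\ell)\le Ck^{-1/4}\log k.$$
Apply (4) with $H^2=\frac12\tau^2\log k$. The average gain is at most $C/(\tau^2\log k)$, as required.

*Upper bound on $\Gamma_4$.* We may assume $k$ is large. Take the largest $n$ with $n+4q\le k$, so that $4^{-n}\le Ck^{16}4^{-k}$. Pad the list of Lemma 3 to length $k$ and call it $t_1,\dots,t_k$. Let $r$ be the size of the index sets in that lemma.

After a common shift and rescaling of the $t_j$, each atom of the prior in Lemma 2 has the form $\theta_A=\sum_{i\in A}t_i$ with $|A|=r$. Perturb the $t_j$ to make them distinct and nonzero. The Bayes risk is continuous in the atoms, so it remains at least $1-Ck^{18}4^{-k}$.

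The next device is the one that links subset sums to the decoding of Reed–Solomon codes (Cheng and Murray, 2007). With independent standard normal $\xi_i$, let
$$Y_j=\theta+\delta_j+\tau\sum_{i=1}^{r-1}\xi_it_j^{-i}.$$
Define the candidates by (2), with a common $P$ small enough that their variances are at most 1. Their biases are $P\delta_j$.

Suppose $\delta_j=0$ for $r$ indices. The corresponding $Y_j$ are then the values, at the distinct points $1/t_j$, of a polynomial of degree at most $r-1$ with constant term $\theta$. Lagrange interpolation recovers $\theta$ exactly, with weights summing to one. So every such bias vector lies in $\mathcal D_4$.

To the atom $\theta_A$ attach
$$\delta_j=t_j^{1-r}\prod_{i\in A}(t_j-t_i),$$
which vanishes for $j\in A$. Expanding the product gives
$$\theta_A+\delta_j=t_j+\sum_{i=1}^{r-1}e_{A,i}t_j^{-i},$$
with coefficients $e_{A,i}$ that do not depend on $j$. Thus $\mathbf Y$ is the same function of $(\xi_i+e_{A,i}/\tau)_{i<r}$ for every $A$.

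As $\tau\to\infty$, the total variation distances between these finitely many laws tend to zero. Bayes rules take values in the convex hull of the atoms, so their loss is bounded. The Bayes risk from $(X,\mathbf Y)$ therefore tends to the Bayes risk from $X$ alone. Hence $\Gamma_4\le Ck^{18}4^{-k}$. ∎

The positive results survive a cap on the worst-case MSE. Since $Q_2(r)\le\frac32r^2-2$, taking $M=2$ in (∗) keeps half of the stated gain and limits the loss to $4(ms)^{-2}$ at every bias vector.

## 6 Conclusion

In the normal model, one synthetic estimator improves on the IV estimator whenever any candidate does. The share of the gain that can be kept falls with the square of the number of comparable candidates. Theorem 3 gives the sharp form of this cost for every profile and every correlation structure.

The results favor a short list of candidates, one for each substantively different assumption. They also show that knowledge about the biases is valuable, since a common sign reduces the cost from $k^2$ to $\log k$. Convex weights have a further justification as a benchmark. Competing with unrestricted weights can be exponentially costly even when those weights use only unbiased candidates.

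Our statements about growing $k$ concern the normal model. We have not studied limits in which $k$ grows with the sample size, nor confidence intervals based on these estimators.
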